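\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Hypothesis}

\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\def\calZ{\mathcal{Z}}
\def\calL{\mathcal{L}}
\def\calK{\mathcal{K}}
\def\KL{\mathrm{KL}}
\def\Wone{\mathsf{W}_1}

\title{On the Optimal Transport Gradient of Generative Models\\ without Smoothness or Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein generative models are trained by differentiating a transport cost with respect to the parameters of a generator. Houdard, Leclaire, Papadakis and Rabin showed that the usual gradient formula can fail at every parameter, and recovered it for entropic transport with a smooth cost on compact sets.
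We prove a formula that needs no regularization. It covers the distance cost, nonsmooth generators and every data distribution with a finite first moment. The mass that moves is differentiated through the transport plan, and the mass that stays in place through the Kantorovich potential. The formula holds at almost every parameter, for all optimal plans and potentials at once.
At the same parameters, both the entropic gradient and the minibatch gradient converge to the true gradient, with no uniqueness assumption.
Some condition on the cost is necessary: we construct a norm for which the entropic gradients fail to converge to the true gradient almost everywhere.
\end{abstract}

\section{Introduction}

A generative model produces samples by applying a map $g_\theta$ to a random latent variable. Fitting it to data requires a loss between probability distributions and a way to compute the gradient of this loss in $\theta$.

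\paragraph{Wasserstein GAN.}
In a WGAN \cite{arjovsky}, the loss is the $1$-Wasserstein distance $\Wone$, and its gradient is computed by freezing an optimal dual potential. Houdard, Leclaire, Papadakis and Rabin \cite[Proposition~1]{hlpr21} observed that the frozen functional can be nondifferentiable precisely where it is needed, whatever the value of $\theta$. Their main result \cite[Theorem~5]{hlpr21} restores the formula for a modified loss: the transport is regularized by entropy, the cost is $\mathscr{C}^1$ and the supports are compact. It holds everywhere for $\mathscr{C}^1$ generators, and they extend it almost everywhere to Lipschitz ones.

\paragraph{Earlier work on the differentiation of transport costs.}
Entropic gradients are also studied in \cite{sanjabi,luise}. The later article \cite{hlpr23} gives sufficient conditions for the dual formula in the entropic case and for discrete targets. For the costs $|x-y|^p$ with $p>1$, an almost everywhere formula in terms of optimal plans is classical along curves of measures \cite[Theorem~8.4.7]{ags}.

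The closest recent work is due to Le \cite{le}. When the cost composed with the model is continuously differentiable, he describes the Clarke subdifferential through optimal plans and proves graphical convergence of the empirical subdifferentials. His assumptions exclude $\Wone$ and nonsmooth models, and he shows that spurious empirical minima can appear in these cases. Minibatch losses are analyzed in \cite{fatras}. Consistency of the sample gradient of $\Wone$ is proved in \cite[Theorem~3]{bellemare} on the real line, under additional conditions.

These results do not give the gradient of the original WGAN loss for general data. The difficulty is that an optimal plan may charge the diagonal, where the cost has a kink, while the generated distribution charges the kinks of the potential.

\paragraph{Problem statement.}
Let $\Theta\subset\R^k$ be open, let $(\calZ,\zeta)$ be a standard Borel probability space, and let $g:\Theta\times\calZ\to\R^d$ be Borel. We write $g_\theta=g(\theta,\cdot)$ and $\mu_\theta=g_\theta\sharp\zeta$. The data distribution $\nu$ is any probability measure on $\R^d$ with a finite first moment. Throughout, the cost $c:\R^d\times\R^d\to[0,\infty)$ is $\kappa$-Lipschitz in each variable, and $|\cdot|$ is the Euclidean or Frobenius norm. With $C_\theta(z,y)=c(g_\theta(z),y)$, the loss is
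\begin{equation}\label{eq:W}
W^\lambda(\theta)=\min_{\pi\in\Pi(\zeta,\nu)}\int C_\theta\,d\pi+\lambda\,\KL(\pi|\zeta\otimes\nu),\qquad\lambda\ge0,
\end{equation}
where $\Pi(\zeta,\nu)$ is the set of couplings and the entropy term is absent for $\lambda=0$. This is the cost $\mathrm{OT}^\lambda_c(\mu_\theta,\nu)$ of \cite{hlpr21}. Indeed, pushing a plan forward by $g_\theta$ does not increase its entropy, and a plan $\gamma\in\Pi(\mu_\theta,\nu)$ lifts to $\zeta(dz)\gamma(dy|g_\theta(z))$ with the same cost and entropy.

\begin{hyp}\label{hyp:g}
For each $\theta$, we have $g_\theta\in L^1(\zeta)$, and there are $r>0$ and an integrable $L=L_\theta:\calZ\to[0,\infty)$ such that $|g_{\theta+h}(z)-g_\theta(z)|\le L(z)|h|$ for all $z$ and all $|h|\le r$.
\end{hyp}

\begin{hyp}\label{hyp:c}
There is a Borel map $\xi:\R^d\times\R^d\to\R^d$ such that, for all \emph{disjoint} compact sets $K,K'$,
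\[
\limsup_{u\to0}\ \sup_{x\in K,\,y\in K'}\frac{c(x+u,y)-c(x,y)-\xi(x,y)\cdot u}{|u|}\le0 .
\]
\end{hyp}

We set $\xi=0$ on the diagonal, so that $|\xi|\le\kappa$ everywhere. We denote by $J_\theta(z)$ the Jacobian of $g(\cdot,z)$ at $\theta$, and set it to $0$ where it does not exist.

Hypothesis~\ref{hyp:g} holds in the setting of \cite{hlpr21}, and for ReLU networks with an integrable latent variable. Hypothesis~\ref{hyp:c} holds with $\xi=\nabla_xc$ whenever this gradient exists and is continuous off the diagonal. It thus covers $|x-y|$, as well as the $\mathscr{C}^1$ costs on compact sets of \cite{hlpr21} (after extension and addition of a constant). It is also stable under finite minima.

\paragraph{Results.}
Under these hypotheses, we show that for almost every $\theta$, \emph{every} optimal plan $\pi$ and \emph{every} Kantorovich potential $\varphi$,
\begin{equation}\label{eq:main}
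\nabla W^0(\theta)=\int_{\{g_\theta(z)\ne y\}}J_\theta(z)^T\xi(g_\theta(z),y)\,d\pi
+\int_{\{g_\theta(z)=y\}}\nabla_\theta(\varphi\circ g)(\theta,z)\,d\pi .
\end{equation}
The existence of the last integrand is part of the result. Outside the same null set, the formula of \cite{hlpr21} holds for all $\lambda>0$, and $\nabla W^\lambda(\theta)\to\nabla W^0(\theta)$ as $\lambda\to0$ (Theorem~\ref{thm:main}). Moreover, the gradient computed from an optimal matching of two samples converges to $\nabla W^0(\theta)$ in $L^1$ (Theorem~\ref{thm:batch}). The measures may be singular and may overlap in any way.

\paragraph{Outline.}
Section~\ref{sec:examples} explains on two examples why both terms of \eqref{eq:main} are needed and why Hypothesis~\ref{hyp:c} cannot be dropped. Section~\ref{sec:gradient} proves the main theorem, together with a variant of \eqref{eq:main} for polyhedral norms. Section~\ref{sec:batch} treats minibatches.

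\section{Case study on two synthetic examples}\label{sec:examples}

\subsection{An example where both classical formulas fail}\label{sec:ex1}

On the real line, take $c(x,y)=|x-y|$, $g_\theta(z)=z+\theta$ and
\[
\zeta=\tfrac12\mathrm{Unif}[0,1]+\tfrac12\delta_{10},\qquad
\nu=\tfrac12\mathrm{Unif}[0,1]+\tfrac14\delta_9+\tfrac14\delta_{11}.
\]
Comparing distribution functions gives $W^0(\theta)=(1+|\theta|)/2$ for $|\theta|<1$. For $0<\theta<1$, one optimal plan leaves $[\theta,1]$ in place, translates $(1,1+\theta]$ by $-1$ and splits the atom. Every potential $\varphi$ therefore has slope $1$ on $(0,1+\theta)$ and on $(9,10+\theta)$, and slope $-1$ on $(10+\theta,11)$.

The frozen functional $t\mapsto\int\varphi\circ g_t\,d\zeta$ has left derivative $1$ and right derivative $0$ at $\theta$, so the dual formula fails as in \cite{hlpr21}. The primal formula $\int\partial_xc\,d\pi$, with a value $s$ assigned to $\partial_xc$ on the diagonal, gives $\theta/2+s(1-\theta)/2$. This is correct only for $s=1$, whereas negative $\theta$ require $s=-1$. Formula~\eqref{eq:main} gives the correct value $\theta/2+(1-\theta)/2=1/2$.

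\subsection{An example where the entropic gradients do not converge}

\begin{proposition}\label{prop:counter}
There exist a norm $\|\cdot\|$ on $\R^{10}$, a compactly supported $\nu$, and a generator that translates a compactly supported measure at constant velocity, such that for $c(x,y)=\|x-y\|$:
\begin{itemize}
\item $W^0$ is constant on $(0,1)$;
\item $\limsup_{\lambda\to0}(W^\lambda)'(\theta)=1$ for almost every $\theta\in(0,1)$.
\end{itemize}
\end{proposition}

The construction uses a function that is flat but not constant on a fractal set, in the spirit of Whitney \cite{whitney}.

\begin{proof}
Let $\calZ$ be the group of sequences $(z_i)_{i\ge1}$ in $\{0,1,2\}$, with coordinatewise addition modulo $3$ and Haar measure $\zeta$. Define $s:\calZ\to[0,1]$ and $\iota:\calZ\to\R^4$ by
\[
s(z)=\sum_{i\ge1}2^{-i}\one_{z_i\ne0},\qquad
\iota(z)_j=\sum_{l\ge0}4^{-l}z_{4l+j}\quad(1\le j\le4).
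\]
If $z$ and $z'$ first differ at $i=4l+j$, then $|\iota(z)-\iota(z')|\ge4^{-l}/3$, so that $9|\iota(z)-\iota(z')|^2\ge2^{1-i}$. On the compact set $\Sigma=\{(\iota(z),-\iota(w)):z,w\in\calZ\}\subset\R^8$, the function $\Phi(\iota(z),-\iota(w))=s(z-w)$ is thus well defined and satisfies $|\Phi(p)-\Phi(q)|\le9|p-q|^2$.

For $q\in\Sigma$, consider the linear forms on $\R^8\times\R\times\R$
\[
\ell_{q,\pm}(p,t,r)=\pm(t-\Phi(q)r)+18\,q\cdot p-9|q|^2r+Br,
\]
and the norm $\|v\|=\max\{|v|,\sup_{q,\pm}|\ell_{q,\pm}(v)|\}$. Choose $B$ so large that all these forms exceed $|v|$ on $\Sigma\times[0,1]\times\{1\}$. Since $\ell_{q,\pm}(p,t,1)=B+9|p|^2\pm(t-\Phi(q))-9|p-q|^2$, the supremum on this set is reached at $q=p$, and
\[
\|(p,t,1)\|=B+9|p|^2+|t-\Phi(p)|.
\]

Take $g_\theta(z)=(\iota(z),0,\theta,1)$, and let $\nu$ be the law of $(0,\iota(w),0,0)$ for $w\sim\zeta$. The cost is $|\theta-s(z-w)|$ plus terms whose integral $w_0$ depends neither on the plan nor on $\theta$. Coupling $z$ with $z-u$, where $s(u)=\theta$, gives $W^0(\theta)=w_0$.

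For $\lambda>0$, the density proportional to $e^{-|\theta-s(z-w)|/\lambda}$ has both marginals equal to $\zeta$. By the Gibbs variational principle,
\[
W^\lambda(\theta)=w_0-\lambda\log\int e^{-|\theta-t|/\lambda}\,d\beta(t),\qquad\beta=s\sharp\zeta .
\]
As $\beta$ has no atom, $(W^\lambda)'(\theta)=(I_--I_+)/(I_-+I_+)$, where $I_-$ and $I_+$ are the parts of this integral over $t<\theta$ and $t>\theta$.

For $\lambda=2^{-n}$ and $0\le l<2^n$, the mass $b_l=\beta([l\lambda,(l+1)\lambda])$ equals $3^{-n}2^{\omega(l)}$, where $\omega(l)$ counts the ones in the binary expansion of $l$. For almost every $\theta$ and every $N$, the binary expansion of $\theta$ contains a one followed by $N$ zeros. Let $n>N$ be the position of the last of these zeros, and let $l=\lfloor2^n\theta\rfloor$. Then $b_{l-1}=2^{N-1}b_l$. Since $\omega$ is subadditive and $2^{\omega(j)}\le j+1$, we also have $b_{l+j}\le(j+1)b_l$ for $j\ge0$. Hence
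\[
I_-\ge e^{-2}2^{N-1}b_l,\qquad I_+\le b_l\sum_{j\ge0}(j+1)e^{1-j},
\]
and $I_+/I_-\to0$ as $N\to\infty$.
\end{proof}

\section{Gradient of the optimal transport cost}\label{sec:gradient}

We split the generated distribution into an absolutely continuous part and a singular part. After fixing notation in Section~\ref{sec:def}, we expand each part to first order in Section~\ref{sec:regularity} and combine the expansions in Section~\ref{sec:diff}. Hypothesis~\ref{hyp:g} is assumed from now on.

\subsection{Definitions and requirements}\label{sec:def}

Let $\calL$ be the set of $\kappa$-Lipschitz functions on $\R^d$ that vanish at $0$. It is compact and metrizable for locally uniform convergence. For $\varphi\in\calL$, the transform $\varphi^c(y)=\inf_x[c(x,y)-\varphi(x)]$ is either $\kappa$-Lipschitz or identically $-\infty$. Kantorovich duality \cite[Theorem~5.10]{villani} gives
\[
W^0(\theta)=\max_{\varphi\in\calL}F(\varphi,\theta),\qquad
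F(\varphi,\theta)=\int\varphi\,d\mu_\theta+\int\varphi^c\,d\nu .
\]
We denote by $\calK(\theta)$ the set of maximizers, the \emph{Kantorovich potentials}. Since $\varphi^c\le c(0,\cdot)$, Fatou's lemma shows that $F(\cdot,\theta)$ is upper semicontinuous on $\calL$.

For $\lambda>0$, since $0\le c\in L^1(\mu_\theta\otimes\nu)$, the optimal plan is unique and has the form
\begin{equation}\label{eq:gibbs}
\pi^\lambda_\theta=\exp\Big(\frac{\varphi^\lambda(g_\theta(z))+\psi^\lambda(y)-C_\theta(z,y)}{\lambda}\Big)\,\zeta\otimes\nu
\end{equation}
with integrable potentials \cite[Theorem~4.2]{nutz}. Thus $W^\lambda(\theta)=\int\varphi^\lambda d\mu_\theta+\int\psi^\lambda d\nu$. The marginal constraints give
\begin{equation}\label{eq:soft}
\varphi^\lambda(x)=-\lambda\log\int e^{(\psi^\lambda(y)-c(x,y))/\lambda}\,d\nu(y)
\end{equation}
and the symmetric relation. We use these relations to define both potentials on all of $\R^d$. They are then $\kappa$-Lipschitz, and we normalize them so that $\varphi^\lambda\in\calL$.

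We will often use Stepanov's theorem \cite[3.1.9]{federer}: a map $f$ on an open subset of $\R^k$ such that $\limsup_{h\to0}|f(\theta+h)-f(\theta)|/|h|<\infty$ at every point is differentiable almost everywhere. It applies to $W^0$, to $g(\cdot,z)$, and to any Lipschitz function of $g(\cdot,z)$.

\begin{definition}[Splitting of the latent space]
Given a probability measure $\sigma$ on $\R^d$, let $N_\theta$ be a Borel set such that $\sigma(N_\theta)=0$ and $\mu_\theta|_{N_\theta^c}\ll\sigma$. We set $A_\theta=\{z:g_\theta(z)\notin N_\theta\}$.
\end{definition}

The set $A_\theta$ is unique up to $\zeta$-null sets. By martingale convergence, we may take
\[
N_\theta=\Big\{x:\limsup_{n}\mu_\theta(Q_n(x))/\sigma(Q_n(x))=\infty\Big\},
\]
where $Q_n(x)$ is the dyadic cube of generation $n$ containing $x$, and $a/0=\infty$ for all $a\ge0$. With this choice, $\{(\theta,z):z\in A_\theta\}$ is Borel.

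Except in Lemma~\ref{lem:tangent} and Section~\ref{sec:poly}, we fix $\sigma$ with $\nu\ll\sigma$; the reader may take $\sigma=\nu$. The dual and primal contributions to the gradient will be
\begin{equation}\label{eq:DP}
D_\theta(\varphi)=\int_{A_\theta}\nabla_\theta(\varphi\circ g)(\theta,z)\,d\zeta,\qquad
P_\theta(\pi)=\int_{A_\theta^c\times\R^d}J_\theta(z)^T\xi(g_\theta(z),y)\,d\pi .
\end{equation}

\subsection{Regularity of the two contributions}\label{sec:regularity}

For a Lipschitz function $f$, a point $x\in\R^d$ and a matrix $J\in\R^{d\times k}$, let $\nabla f(x;J)\in\R^k$ have coordinates $\limsup_nn[f(x+Je_i/n)-f(x)]$, and put
\[
R_hf(x,J)=\frac{f(x+Jh)-f(x)-\nabla f(x;J)\cdot h}{|h|}.
\]
For $f\in\calL$, this is a Borel function that is $2\kappa$-Lipschitz in $J$ and vanishes at $J=0$. Suppose that $g(\cdot,z)$ is differentiable at $\theta$. Then $f\circ g(\cdot,z)$ is differentiable at $\theta$ if and only if $R_hf(g_\theta(z),J_\theta(z))\to0$, and in that case its gradient is $\nabla f(g_\theta(z);J_\theta(z))$.

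\begin{definition}[Tangent measure]
A finite measure $m$ on $\R^d\times\R^{d\times k}$ is called \emph{tangent} if, as $h\to0$:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item for each $f\in\calL$, $R_hf\to0$ $m$-almost everywhere;
\item $\sup_{f\in\calL}\big|\int R_hf\,dm'\big|\to0$ for each finite measure $m'\ll m$ with $\int|J|\,dm'<\infty$.
\end{enumerate}
\end{definition}

Tangency passes to absolutely continuous measures. If $m$ is tangent and $\int|J|\,dm<\infty$, then $f\mapsto\int\nabla f(x;J)\,dm$ is continuous on $\calL$. Indeed, by (T2) it is a uniform limit of integrated difference quotients, and these are continuous in $f$.

Properties of this kind are known for vector fields in the decomposability bundle of Alberti and Marchese \cite{am} and in the Monge--Kantorovich tangent bundle \cite{bcj,aab}. What we need is that the velocity of the absolutely continuous part of $\mu_\theta$ has them automatically. We give a direct proof.

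\begin{lemma}\label{lem:tangent}
Let $\sigma$ be any probability measure on $\R^d$. For almost every $\theta$, the measure $m_\theta=(g_\theta,J_\theta)\sharp(\zeta|_{A_\theta})$ is tangent.
\end{lemma}

\begin{proof}
Let $\rho$ be a probability measure on $\Theta$ equivalent to the Lebesgue measure.

\emph{Step 1: the image $\bar m$ of $\rho\otimes\zeta$ under $(g,J)$ is tangent.}
Property (T1) follows from the theorems of Stepanov and Fubini, applied to $g$ and $f\circ g$.

For (T2), write $m'$ as the image of $w(\theta,z)\,d\theta\,d\zeta$, where $w\ge0$ and $\int w|J|<\infty$. By Hypothesis~\ref{hyp:g}, the space $\Theta\times\calZ$ is covered by the countably many Borel sets
\[
E_{B,j}=\{(\theta,z)\in B\times\calZ:\ |g_{\theta'}(z)-g_\theta(z)|\le j|\theta'-\theta|\ \text{ for all }\theta'\in B\},
\]
where $j$ is an integer and $B\subset\Theta$ is a closed ball with rational center and radius. Since $|R_hf|\le2\kappa|J|$, additivity and dominated convergence reduce the proof to the case where $w$ is bounded and vanishes outside one set $E_{B,j}$.

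Define, coordinate by coordinate,
\[
\tilde g_\theta(z)=\min_{\theta'\in B}\big[g_{\theta'}(z)+j|\theta-\theta'|\big],\qquad\theta\in\R^k .
\]
This map is Borel, is $j\sqrt d$-Lipschitz in $\theta$, and equals $g$ on $E_{B,j}$. At almost every point of $E_{B,j}$ it is therefore differentiable with Jacobian $J$, and $u=f\circ\tilde g$ satisfies $\nabla_\theta u=\nabla f(g;J)$. Consequently
\begin{align*}
\Big|\int R_hf\,dm'\Big|\le{}&\kappa\int w\,\frac{|\tilde g_{\theta+h}-\tilde g_\theta-J_\theta h|}{|h|}\,d\theta\,d\zeta\\
&+\frac1{|h|}\Big|\int w\,\big[u(\theta+h,z)-u(\theta,z)-\nabla_\theta u(\theta,z)\cdot h\big]\,d\theta\,d\zeta\Big| .
\end{align*}
The first term does not depend on $f$ and tends to $0$ by dominated convergence. In the second, write $u(\theta+h,z)-u(\theta,z)=\int_0^1\nabla_\theta u(\theta+th,z)\cdot h\,dt$, which holds for almost every $\theta$, and change variables. This term is then at most
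\[
\kappa j\sqrt d\int_0^1\|w(\cdot-th,\cdot)-w\|_{L^1(d\theta\,d\zeta)}\,dt .
\]
This bound does not depend on $f$ either, and it tends to $0$ by continuity of translations in $L^1$.

\emph{Step 2: passage to a fixed parameter.}
The measure $m=\int m_\theta\,d\rho(\theta)\le\bar m$ is tangent. The first marginals of $m$ and of every $m_\theta$ are absolutely continuous with respect to $\sigma$. For each dyadic cube $Q\subset\R^{d\times k}$, let $p_Q$ be the $\sigma$-density of $m(\cdot\times Q)$. The set $\bigcup_Q\{p_Q=0\}\times Q$ is $m$-null, hence $m_\theta$-null for almost every $\theta$. Fix such a $\theta$. Then
\[
m_\theta(\cdot\times Q)\ll m(\cdot\times Q)\qquad\text{for every dyadic cube }Q .
\]

Let $m'\ll m_\theta$ be finite with $\int|J|\,dm'<\infty$, and let $q_Q$ be the density of $m'(\cdot\times Q)$ with respect to $m(\cdot\times Q)$. Summing over the cubes of generation $n$, whose diameter we call $\delta_n$, set
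\[
m'_n=\sum_Qq_Q(x)\one_Q(J)\,m .
\]
Then $m_n'\ll m$, and $m'_n(\cdot\times Q)=m'(\cdot\times Q)$ for each of these cubes. Thus $m'$ and $m'_n$ admit a coupling under which the points $x$ coincide and the matrices differ by at most $\delta_n$. It follows that $\int|J|\,dm'_n<\infty$. It also follows that, for every Borel function $\Psi$ that is $2\kappa$-Lipschitz in $J$ and vanishes at $J=0$,
\[
\Big|\int\Psi\,dm'-\int\Psi\,dm'_n\Big|\le2\kappa\,\delta_n\,m'(\R^d\times\R^{d\times k}).
\]
Taking $\Psi=R_hf$, and letting first $h\to0$ and then $n\to\infty$, gives (T2) for $m_\theta$. Taking $\Psi=\limsup_{h\to0}|R_hf|$ and $m'=m_\theta$, which is allowed because $|J_\theta|\le\sqrt k\,L$, gives (T1).
\end{proof}

Suppose that $m_\theta$ is tangent and that $g(\cdot,z)$ is differentiable at $\theta$ for almost every $z$. Then $D_\theta$ is well defined and continuous on $\calL$. Since $\int|g_{\theta+h}-g_\theta-J_\theta h|\,d\zeta=o(|h|)$, we also have
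\begin{equation}\label{eq:uniform}
\sup_{\varphi\in\calL}\Big|\int_{A_\theta}\big[\varphi(g_{\theta+h})-\varphi(g_\theta)\big]\,d\zeta-D_\theta(\varphi)\cdot h\Big|=o(|h|).
\end{equation}

On the singular part we expand the cost instead, with an error controlled by the marginals alone.

\begin{lemma}\label{lem:singular}
Assume Hypothesis~\ref{hyp:c}, and let $g(\cdot,z)$ be differentiable at $\theta$ for almost every $z$. For small $h$ there are Borel functions $a_h,b_h\ge0$, with $\int a_h\,d\zeta+\int b_h\,d\nu\to0$ as $h\to0$, such that for all $z\notin A_\theta$ and all $y$,
\[
C_{\theta+h}(z,y)-C_\theta(z,y)\le\xi(g_\theta(z),y)\cdot J_\theta(z)h+|h|\big(a_h(z)+b_h(y)\big).
\]
\end{lemma}

\begin{proof}
Let $\eta>0$, and choose $M$ with $\int_{\{L>M\}}L\,d\zeta\le\eta$. Since $\nu(N_\theta)=0$, there are compact sets $K\subset N_\theta$ and $K'\subset N_\theta^c$ such that
\[
\int_{\{g_\theta\in N_\theta\setminus K\}}L\,d\zeta\le\eta,\qquad M\,\nu(\R^d\setminus K')\le\eta .
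\]
Put $x=g_\theta(z)$ and $u=g_{\theta+h}(z)-x$. The quantity $c(x+u,y)-c(x,y)-\xi(x,y)\cdot u$ never exceeds $2\kappa L(z)|h|$. By Hypothesis~\ref{hyp:c}, for small $h$ it is at most $\eta|h|$ whenever $L(z)\le M$, $x\in K$ and $y\in K'$. The inequality therefore holds with
\[
a_h=\kappa\frac{|u-J_\theta h|}{|h|}+\eta+2\kappa L\,\one_{\{L>M\}\cup\{g_\theta\in N_\theta\setminus K\}},\qquad
b_h=2\kappa M\,\one_{\R^d\setminus K'} .
\]
The two integrals add up to at most $(1+6\kappa)\eta+o(1)$. It remains to let $\eta$ tend to $0$ slowly enough with $h$.
\end{proof}

\subsection{Differentiation of $W^\lambda$ for all $\lambda\ge0$}\label{sec:diff}

\begin{theorem}\label{thm:main}
Assume Hypotheses~\ref{hyp:g} and~\ref{hyp:c}. There is a set $\Theta_0\subset\Theta$ of full Lebesgue measure such that, at every $\theta\in\Theta_0$, the map $D_\theta$ is well defined on $\calL$, all the functions $W^\lambda$ with $\lambda\ge0$ are differentiable, and the following hold.
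\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $\varphi\in\calK(\theta)$ and every optimal plan $\pi$ for $W^0(\theta)$, formula \eqref{eq:main} holds and
\[
\nabla W^0(\theta)=D_\theta(\varphi)+P_\theta(\pi).
\]
\item If $\varphi_n\in\calL$ and $\pi_n\in\Pi(\zeta,\nu)$ satisfy $F(\varphi_n,\theta)\to W^0(\theta)$ and $\int C_\theta\,d\pi_n\to W^0(\theta)$, then $D_\theta(\varphi_n)\to D_\theta(\varphi)$ and $P_\theta(\pi_n)\to P_\theta(\pi)$, with $\varphi,\pi$ as in (i).
\item For every $\lambda>0$,
\[
\nabla W^\lambda(\theta)=\int\nabla_\theta(\varphi^\lambda\circ g)(\theta,z)\,d\zeta=D_\theta(\varphi^\lambda)+P_\theta(\pi^\lambda_\theta),
\]
and $\nabla W^\lambda(\theta)\to\nabla W^0(\theta)$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

In all these formulas the potential is frozen during the differentiation. We begin with the regularized case. The next statement extends the gradient formula of \cite[Theorem~5]{hlpr21} to all Lipschitz costs and to unbounded supports. It does not use Hypothesis~\ref{hyp:c}.

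\begin{proposition}\label{prop:reg}
Let $\theta$ be a point at which $\theta'\mapsto C_{\theta'}(z,y)$ is differentiable for $\zeta\otimes\nu$-almost every $(z,y)$. For every $\lambda>0$, the function $W^\lambda$ is differentiable at $\theta$, and
\begin{equation}\label{eq:reg}
\nabla W^\lambda(\theta)=\int\nabla_\theta C_\theta\,d\pi_\theta^\lambda,\qquad
\nabla_\theta(\varphi^\lambda\circ g)(\theta,z)=\int\nabla_\theta C_\theta(z,y)\,\pi^\lambda_\theta(dy|z)
\end{equation}
for $\zeta$-almost every $z$.
\end{proposition}

\begin{proof}
Write $\pi_h=\pi^\lambda_{\theta+h}$ and $\Delta_h=C_{\theta+h}-C_\theta$, so that $|\Delta_h|\le\kappa L|h|$. Using each plan as a competitor in the other problem gives
\begin{equation}\label{eq:sandwich}
\int\Delta_h\,d\pi_h\le W^\lambda(\theta+h)-W^\lambda(\theta)\le\int\Delta_h\,d\pi_0 .
\end{equation}
By \eqref{eq:gibbs}, the objective in \eqref{eq:W} equals $W^\lambda(\theta)+\lambda\KL(\pi|\pi_0)$. At $\pi=\pi_h$ this yields
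\[
\lambda\KL(\pi_h|\pi_0)=W^\lambda(\theta+h)-W^\lambda(\theta)-\int\Delta_h\,d\pi_h\le2\kappa|h|\int L\,d\zeta .
\]
By Pinsker's inequality, $\pi_h\to\pi_0$ in total variation. Both plans have first marginal $\zeta$, so truncating $L$ shows that $\int L\,d|\pi_h-\pi_0|\to0$. The two bounds in \eqref{eq:sandwich} thus differ by $o(|h|)$, and dominated convergence gives the first formula.

By \eqref{eq:soft}, we have
\[
\varphi^\lambda(g_{\theta+h}(z))-\varphi^\lambda(g_\theta(z))=-\lambda\log\int e^{-\Delta_h(z,y)/\lambda}\,\pi_0(dy|z).
\]
The bound on $\Delta_h$ is uniform in $y$, so dominated convergence gives the second formula.
\end{proof}

For $\lambda=0$, the continuous selection of potentials used in \cite{hlpr21} need not exist. We replace it with a countability argument, in the spirit of the envelope theorem for saddle points of Milgrom and Segal \cite{ms}.

\begin{lemma}\label{lem:density}
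Let $\mathcal{S}(\theta)$, $\theta\in\Theta$, be arbitrary subsets of $\calL$. Almost every $\theta$ has the following property. For every $\varphi\in\mathcal{S}(\theta)$ and every unit vector $e$, there are nonzero $h_l\to0$ and $\varphi_l\in\mathcal{S}(\theta+h_l)$ such that $h_l/|h_l|\to e$ and $\varphi_l\to\varphi$.
\end{lemma}

\begin{proof}
For $U$ in a countable base of $\calL$, let $M_U=\{\theta:\mathcal{S}(\theta)\cap U\ne\emptyset\}$. By Rademacher's theorem, at almost every $\theta$ all the functions $\mathrm{dist}(\cdot,M_U)$ with $M_U\neq\emptyset$ are differentiable. Fix such a $\theta$ and let $\varphi\in\mathcal{S}(\theta)\cap U$. The distance to $M_U$ is minimal at $\theta$, so $\mathrm{dist}(\theta+te,M_U)=o(t)$. Now take $U\ni\varphi$ of diameter at most $1/l$, and choose $0<t_l\le1/l$ and $\theta+h_l\in M_U$ with $|h_l-t_le|\le t_l/(l+1)$. Any $\varphi_l\in\mathcal S(\theta+h_l)\cap U$ is suitable.
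\end{proof}

We define $\Theta_0$ as the set of parameters $\theta$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $W^0$ is differentiable at $\theta$;
\item for $\zeta\otimes\nu$-almost every $(z,y)$, the maps $g(\cdot,z)$, $c(g(\cdot,z),y)$ and $|g(\cdot,z)-y|$ are differentiable at $\theta$;
\item $m_\theta$ is tangent;
\item the conclusion of Lemma~\ref{lem:density} holds for $\mathcal{S}=\calK$.
\end{enumerate}
This set has full measure, by the theorems of Stepanov and Fubini and by Lemmas~\ref{lem:tangent} and~\ref{lem:density}. Under Hypothesis~\ref{hyp:c}, every $\theta\in\Theta_0$ satisfies
\begin{equation}\label{eq:chain}
\nabla_\theta C_\theta(z,y)=J_\theta(z)^T\xi(g_\theta(z),y)\qquad\zeta\otimes\nu\text{-almost everywhere}.
\end{equation}
Indeed, if $g_\theta(z)\ne y$, then $C_{\theta+h}-C_\theta\le\xi\cdot J_\theta h+o(|h|)$, which identifies the gradient. If $g_\theta(z)=y$, the differentiability of $|g(\cdot,z)-y|$ forces $J_\theta(z)=0$, and both sides vanish.

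The next lemma is the central step. We allow approximate marginals in view of Section~\ref{sec:batch}.

\begin{lemma}\label{lem:key}
Assume Hypothesis~\ref{hyp:c}, and let $\theta\in\Theta_0$ and $\varphi\in\calK(\theta)$. There are countable families $\mathcal{A}$ of $\zeta$-integrable functions and $\mathcal{B}$ of $\nu$-integrable functions with the following property. If probability measures $\pi_n$ on $\calZ\times\R^d$ satisfy
\[
\int a(z)\,d\pi_n\to\int a\,d\zeta,\qquad\int b(y)\,d\pi_n\to\int b\,d\nu,\qquad\int C_\theta\,d\pi_n\to W^0(\theta)
\]
for all $a\in\mathcal{A}$ and $b\in\mathcal{B}$, then $P_\theta(\pi_n)\to\nabla W^0(\theta)-D_\theta(\varphi)$.
\end{lemma}

\begin{proof}
For each $e\in\{\pm e_1,\dots,\pm e_k\}$, take $h_l$ and $\varphi_l\in\calK(\theta+h_l)$ as in (d). For large $l$ and all $(z,y)$,
\begin{equation}\label{eq:hybrid}
\begin{split}
\varphi_l(g_{\theta+h_l}(z))+\varphi_l^c(y)\le{}&C_\theta(z,y)+\one_{A_\theta}(z)\big[\varphi_l(g_{\theta+h_l}(z))-\varphi_l(g_\theta(z))\big]\\
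&+\one_{A_\theta^c}(z)\,\xi(g_\theta(z),y)\cdot J_\theta(z)h_l+|h_l|\big(a_{h_l}(z)+b_{h_l}(y)\big).
\end{split}
\end{equation}
For $z\in A_\theta$, this follows from $\varphi_l(x)+\varphi_l^c(y)\le c(x,y)$ at $x=g_\theta(z)$. For $z\notin A_\theta$, it follows from the same inequality at $x=g_{\theta+h_l}(z)$ and from Lemma~\ref{lem:singular}.

Let $\mathcal{A}$ consist of $L$ and of the terms of \eqref{eq:hybrid} that depend only on $z$, for all $e$ and $l$. Let $\mathcal{B}$ consist of the terms that depend only on $y$. The sequence $P_\theta(\pi_n)$ is bounded, because $|P_\theta(\pi_n)|\le\kappa\int L\,d\pi_n$. Let $p$ be its limit along a subsequence. Integrate \eqref{eq:hybrid} against $\pi_n$ and pass to the limit along this subsequence, with $l$ fixed. Using \eqref{eq:uniform} and Lemma~\ref{lem:singular}, we obtain
\[
W^0(\theta+h_l)\le W^0(\theta)+\big(D_\theta(\varphi_l)+p\big)\cdot h_l+o(|h_l|).
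\]
Divide by $|h_l|$ and let $l\to\infty$. By (a) and the continuity of $D_\theta$,
\[
\nabla W^0(\theta)\cdot e\le\big(D_\theta(\varphi)+p\big)\cdot e .
\]
This holds for $e=\pm e_1,\dots,\pm e_k$, so $p=\nabla W^0(\theta)-D_\theta(\varphi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta\in\Theta_0$.

(i) Lemma~\ref{lem:key}, applied to the constant sequence $\pi_n=\pi$, gives $\nabla W^0(\theta)=D_\theta(\varphi)+P_\theta(\pi)$. In particular $D_\theta$ is constant on $\calK(\theta)$.

By optimality, $\varphi(g_\theta(z))+\varphi^c(y)=C_\theta(z,y)$ for $\pi$-almost every $(z,y)$. At almost every such pair with $g_\theta(z)\ne y$,
\[
\varphi(g_{\theta+h}(z))-\varphi(g_\theta(z))\le C_{\theta+h}(z,y)-C_\theta(z,y)\le\xi(g_\theta(z),y)\cdot J_\theta(z)h+o(|h|).
\]
The two integrands of \eqref{eq:DP} therefore agree $\pi$-almost everywhere on $\{z\in A_\theta,\ g_\theta(z)\ne y\}$. Moreover, the set $\{z\notin A_\theta,\ g_\theta(z)=y\}$ has $\pi$-measure at most $\nu(N_\theta)=0$. This proves \eqref{eq:main}.

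(ii) The claim on $\pi_n$ follows from Lemma~\ref{lem:key}. By upper semicontinuity of $F(\cdot,\theta)$, all limit points of $(\varphi_n)$ in the compact set $\calL$ belong to $\calK(\theta)$. The claim on $\varphi_n$ follows, since $D_\theta$ is continuous on $\calL$ and constant on $\calK(\theta)$.

(iii) Differentiability and both formulas follow from \eqref{eq:reg} and \eqref{eq:chain}, by splitting the integral according to whether $z\in A_\theta$.

For the limit, we first recall why $W^\lambda(\theta)\to W^0(\theta)$, using a block approximation as in \cite{cdps}. Given $\eta>0$, choose a finite Borel partition $(Y_j)$ of $\R^d$ with $\nu(Y_j)>0$, and points $\bar y_j$ such that $\sum_j\int_{Y_j}|y-\bar y_j|\,d\nu\le\eta$. If $\pi$ is optimal for $W^0(\theta)$, the plan $\sum_j\pi(\cdot\times Y_j)\otimes\nu|_{Y_j}/\nu(Y_j)$ has a bounded density and a cost at most $W^0(\theta)+2\kappa\eta$. Hence $W^\lambda(\theta)\to W^0(\theta)$. Since $W^0(\theta)\le\int C_\theta\,d\pi^\lambda_\theta\le W^\lambda(\theta)$, part (ii) gives $P_\theta(\pi_\theta^\lambda)\to P_\theta(\pi)$.

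Next, the functions $\psi^\lambda$ are $\kappa$-Lipschitz and their integrals $W^\lambda(\theta)-\int\varphi^\lambda d\mu_\theta$ stay bounded. Any sequence $\lambda\to0$ thus has a subsequence along which $(\varphi^\lambda,\psi^\lambda)$ converges locally uniformly to a pair $(\bar\varphi,\bar\psi)$. By dominated convergence, $\int\bar\varphi\,d\mu_\theta+\int\bar\psi\,d\nu=W^0(\theta)$. By \eqref{eq:soft},
\[
\int e^{(\varphi^\lambda(x)+\psi^\lambda(y)-c(x,y))/\lambda}\,d\nu(y)=1\qquad\text{for every }x\in\R^d .
\]
If we had $\bar\varphi(x)+\bar\psi(y)>c(x,y)$ for some $y\in\operatorname{supp}\nu$, the integral over a small ball around $y$ would tend to infinity. Hence $\bar\psi\le\bar\varphi^c$ on $\operatorname{supp}\nu$, and $\bar\varphi\in\calK(\theta)$. As in (ii), $D_\theta(\varphi^\lambda)$ converges to the value of $D_\theta$ on $\calK(\theta)$, and (i) concludes the proof.
\end{proof}

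\paragraph{Discussion.}
The proof of (iii) does not require the entropic plans or potentials to converge, because all their limit points give the same gradient.

The freedom in the choice of $\sigma$ also tells us when one term suffices. If all the measures $\mu_\theta$ have a density with respect to one fixed probability measure $\sigma_0$, which may be singular, take $\sigma=(\nu+\sigma_0)/2$. Then $P_\theta=0$, and the WGAN formula holds almost everywhere for every potential, with the composition $\varphi\circ g$ differentiated as a whole. At the other extreme, if $\mu_\theta\perp\nu$ and $\sigma=\nu$, then $D_\theta=0$ and any optimal plan gives the gradient.

\subsection{The case of polyhedral norms}\label{sec:poly}

Theorem~\ref{thm:main} covers the $\ell^q$ distances for $1<q<\infty$. The $\ell^1$ and $\ell^\infty$ distances have convex kinks off the diagonal, but the same tools give a formula for them.

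Let $c(x,y)=\|x-y\|$, where $\|u\|=\max_{\ell\in\Lambda}\ell\cdot u$ is a norm and $\Lambda=-\Lambda$ is finite. Let $U_{x,y}$ be the uniform law, within its affine hull, on the polytope
\[
I(x,y)=\{p:\|x-p\|+\|p-y\|=\|x-y\|\}.
\]
Let $\mathcal{S}(\theta)\subset\calL$ be the set of functions $f$ that vanish at $0$, are $1$-Lipschitz for $\|\cdot\|$, and satisfy $\int f\,d\mu_\theta-\int f\,d\nu=W^0(\theta)$.

\begin{proposition}
For almost every $\theta$, every $f\in\mathcal{S}(\theta)$ and every optimal plan $\pi$,
\[
\nabla W^0(\theta)=\int\nabla f(p;J_\theta(z))\,d\hat\pi,\qquad\text{where }\hat\pi=\pi(dz,dy)\,U_{g_\theta(z),y}(dp).
\]
Moreover, $h\mapsto f(p+J_\theta(z)h)$ is differentiable at $0$ for $\hat\pi$-almost every $(z,y,p)$.
\end{proposition}

\begin{proof}
Let $\Lambda(u)$ be the set of $\ell\in\Lambda$ with $\ell\cdot u=\|u\|$, and let $V(u)$ be the subspace on which all these forms agree. It contains $u$, and $V(0)=\{0\}$. Put $u=x-y$. If $p\in I(x,y)$, then $\Lambda(u)\subset\Lambda(p-y)$, so $p\in y+V(u)=x+V(u)$. Conversely, for small $v\in V(u)$ and $\ell\in\Lambda(u)$, we have $\|u/2\pm v\|=\|u\|/2\pm\ell\cdot v$, so $(x+y)/2+v\in I(x,y)$. The affine hull of $I(x,y)$ is therefore $x+V(u)$.

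Let $\gamma$ be the average of the standard Gaussian measures on the finitely many subspaces $V(u)$. Apply Lemma~\ref{lem:tangent} to the latent law $\zeta\otimes\gamma$, the generator $g_\theta(z)+v$ and the measure $\sigma=\nu*\gamma$. We denote the corresponding objects by $\hat A_\theta$ and $\hat m_\theta$. For almost every $\theta$, the measure $\hat m_\theta$ is tangent, (a) and (b) hold, and Lemma~\ref{lem:density} applies to $\mathcal{S}$. Fix such a $\theta$ and write $x=g_\theta(z)$.

Under $\hat\pi$, the law of $(z,p-x)$ is absolutely continuous with respect to $\zeta\otimes\gamma$, and the law of $p$ is absolutely continuous with respect to $\sigma$. Hence $(z,p-x)\in\hat A_\theta$ almost surely. The law of $(p,J_\theta(z))$ is thus absolutely continuous with respect to $\hat m_\theta$, and so it is tangent. This gives the differentiability claim, and the continuity on $\calL$ of $\hat D(f)=\int\nabla f(p;J_\theta(z))\,d\hat\pi$.

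Given a unit vector $e$, take $h_l$ and $f_l\to f$ from Lemma~\ref{lem:density}. With $u_l=g_{\theta+h_l}(z)-x$,
\[
f_l(x+u_l)-f_l(y)\le\|x-p\|+\big[f_l(p+u_l)-f_l(p)\big]+\|p-y\| .
\]
Integrating against $\hat\pi$ and using (T2) gives $W^0(\theta+h_l)\le W^0(\theta)+\hat D(f_l)\cdot h_l+o(|h_l|)$. Thus $\nabla W^0(\theta)\cdot e\le\hat D(f)\cdot e$ for every $e$, which proves the formula.
\end{proof}

\section{Learning a generative model from minibatches}\label{sec:batch}

In practice, neither the set $A_\theta$ nor a potential is known. We now show that they are not needed to estimate the gradient: back-propagation through an optimal matching recovers both terms of \eqref{eq:main}.

\subsection{Discrete formulation}

Let $(z_i)_{i\ge1}$ and $(y_i)_{i\ge1}$ be independent i.i.d.\ samples from $\zeta$ and $\nu$, and put $x_i=g_\theta(z_i)$. Let $\tau$ be any measurable choice of a permutation attaining
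\[
S(x_1,\dots,x_n)=\min_{\tau}\sum_{i=1}^nc(x_i,y_{\tau(i)}).
\]
The minibatch gradient is
\[
G_n(\theta)=\frac1n\sum_{i=1}^nJ_\theta(z_i)^T\xi(x_i,y_{\tau(i)}).
\]

\begin{theorem}\label{thm:batch}
Assume Hypotheses~\ref{hyp:g} and~\ref{hyp:c}. For every $\theta\in\Theta_0$,
\[
\E\,\big|G_n(\theta)-\nabla W^0(\theta)\big|\longrightarrow0\qquad(n\to\infty).
\]
\end{theorem}

Weak convergence of the empirical plans is not enough here. For the distance cost, matched points can be arbitrarily close where the two distributions overlap, and the unit vectors $\xi(x_i,y_{\tau(i)})$ are then lost in the limit. We use instead two deterministic properties of the assignment problem. The second rests on the classical exchange inequality for valuated matroids \cite{dw,murota}, whose proof in this case we recall.

\begin{lemma}\label{lem:assign}
Let $n\ge2$, and let the points $x_i,y_j\in\R^d$ be arbitrary.
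\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Up to an additive constant, $u=S(\cdot,x_2,\dots,x_n)$ is a Kantorovich potential between $\frac1{n-1}\sum_{i\ge2}\delta_{x_i}$ and $\frac1{n-1}\sum_{j\ge2}\delta_{y_j}$.
\item Write $S(a,b)=S(a,b,x_3,\dots,x_n)$ and $\Gamma(a,b)=S(a,b)-S(a,0)-S(0,b)$. For all $a,b$, either $a$ maximizes $\Gamma(\cdot,b)$, or $b$ is a local maximizer of $\Gamma(a,\cdot)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We call the points $x_i$ rows and the points $y_j$ columns.

(i) Let $r_l$ be the least cost of matching the rows $2,\dots,n$ with the columns other than $l$, and let $\tau_l$ attain it. Then $u=\min_l[c(\cdot,y_l)+r_l]$, so $u$ is $\kappa$-Lipschitz and $u^c(y_l)\ge-r_l$.

Fix a row $i\ge2$ and a column $l$, and put $j=\tau_1(i)$. Superpose $\tau_1$ and $\tau_l$, and replace the edge $(i,j)$ of $\tau_1$ by $(i,l)$. Every vertex now has degree two, except the columns $1$ and $j$, which have degree one. Joining these two columns to an extra row gives a $2$-regular bipartite multigraph, which splits into two perfect matchings. Once the extra row is removed, one of them omits column $1$ and the other omits column $j$. Hence
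\[
r_1+r_l-c(x_i,y_j)+c(x_i,y_l)\ge r_1+r_j .
\]
Minimizing over $l$ gives $u(x_i)\ge c(x_i,y_j)+r_j$, so that $u(x_i)+u^c(y_j)\ge c(x_i,y_j)$. Summing over $i$, the dual value of $u$ is at least the primal value $r_1/(n-1)$.

(ii) Let $p\in\R^d$. Superpose optimal matchings for $S(a,b)$ and $S(p,0)$, treating $a,b,p,0$ as four distinct rows. These rows have degree one, and all other vertices have degree two. The path starting at $a$ enters columns through edges of the first matching and enters rows through edges of the second, so it ends at $p$ or at $0$. Exchanging the two matchings along this path gives
\[
S(a,b)+S(p,0)\ge\min\{S(p,b)+S(a,0),\ S(0,b)+S(a,p)\}.
\]
As $S$ is symmetric, this reads $\Gamma(a,b)\ge\min\{\Gamma(p,b),\Gamma(a,p)\}$. Applying it twice, we get for all $a',b'$
\[
\Gamma(a,b)\ge\min\{\Gamma(a,b'),\ \Gamma(a',b'),\ \Gamma(a',b)\}.
\]
If $a$ does not maximize $\Gamma(\cdot,b)$, choose $a'$ with $\Gamma(a',b)>\Gamma(a,b)$. By continuity, $\Gamma(a',b')>\Gamma(a,b)$ for $b'$ near $b$. The last inequality then forces $\Gamma(a,b')\le\Gamma(a,b)$.
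\end{proof}

\subsection{Convergence of the minibatch gradient}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Fix $\theta\in\Theta_0$ and $\varphi\in\calK(\theta)$. We split the sum defining $G_n(\theta)$ according to whether $z_i\in A_\theta$. We use two standard facts: empirical measures of an integrable law converge almost surely in $\Wone$, and $\mathrm{OT}^0_c$ is $\kappa$-Lipschitz for $\Wone$ in each marginal.

\emph{Step 1: the singular part.}
The terms with $z_i\notin A_\theta$ add up to $P_\theta(\pi_n)$, where $\pi_n=\frac1n\sum_i\delta_{(z_i,y_{\tau(i)})}$. By the two facts above and the strong law of large numbers, this sequence almost surely satisfies the assumptions of Lemma~\ref{lem:key}. Hence $P_\theta(\pi_n)\to\nabla W^0(\theta)-D_\theta(\varphi)$ almost surely. The convergence also holds in $L^1$, because $|P_\theta(\pi_n)|$ is bounded by the uniformly integrable sequence $\frac\kappa n\sum_iL(z_i)$.

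\emph{Step 2: the remaining terms are derivatives of $S$.}
Fix a coordinate vector $e$. For a $\kappa$-Lipschitz function $f$, set
\[
\partial f(z)=\one_{A_\theta}(z)\,\nabla f(g_\theta(z);J_\theta(z))\cdot e,\qquad D(f)=\int\partial f\,d\zeta .
\]
Note that $|\partial f|\le\kappa L$. Put $D^*=D(\varphi)$ and
\[
X_i=\one_{A_\theta}(z_i)\,\xi(x_i,y_{\tau(i)})\cdot J_\theta(z_i)e .
\]
It remains to show that $\frac1n\sum_iX_i\to D^*$ in $L^1$.

Let $f_i$ denote $S$ as a function of its $i$-th argument. It is $\kappa$-Lipschitz and independent of $z_i$. By (T1) and Fubini's theorem, almost surely on $\{z_i\in A_\theta\}$, the function $f_i\circ g(\cdot,z_i)$ is differentiable at $\theta$. It is bounded above by $c(g(\cdot,z_i),y_{\tau(i)})$ plus a constant, with equality at $\theta$. Since \eqref{eq:chain} holds almost surely at all the pairs $(z_i,y_j)$, we get
\[
X_i=\partial f_i(z_i)\qquad\text{almost surely.}
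\]
In particular, the pairs $(z_i,X_i)$ are exchangeable, whatever the choice of $\tau$.

\emph{Step 3: the first two moments.}
With the notation of Lemma~\ref{lem:assign}(ii), let $u_b=S(\cdot,b)$. Then $X_1=\partial u_{x_2}(z_1)$ and $X_2=\partial u_{x_1}(z_2)$. By Lemma~\ref{lem:assign}(i), $u_b$ is a potential between
\[
\mu'_n=\frac1{n-1}\Big(\delta_b+\sum_{i=3}^n\delta_{x_i}\Big)\qquad\text{and}\qquad\nu'_n=\frac1{n-1}\sum_{j=2}^n\delta_{y_j}.
\]
Therefore
\[
F(u_b-u_b(0),\theta)\ge W^0(\theta)-2\kappa\big(\Wone(\mu'_n,\mu_\theta)+\Wone(\nu'_n,\nu)\big).
\]
Theorem~\ref{thm:main}(ii) now shows that, almost surely,
\begin{equation}\label{eq:Dconv}
D(u_0)\to D^*\qquad\text{and}\qquad D(u_{x_2})\to D^* .
\end{equation}
These variables are bounded by $\kappa\int L\,d\zeta$. Integrating first over $z_1$, we get $\E[X_1]=\E[D(u_{x_2})]\to D^*$.

Next, let $Y_i=\partial u_0(z_i)$ for $i=1,2$. The function $u_0$ depends on neither $z_1$ nor $z_2$. Almost surely on $\{z_1,z_2\in A_\theta\}$, the quantities $X_1-Y_1$ and $X_2-Y_2$ are the derivatives at $t=0$ of
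\[
t\mapsto\Gamma(g_{\theta+te}(z_1),x_2)\qquad\text{and}\qquad t\mapsto\Gamma(x_1,g_{\theta+te}(z_2)).
\]
By Lemma~\ref{lem:assign}(ii), one of them is zero. Outside this event, one of them is zero by definition. Thus
\[
(X_1-Y_1)(X_2-Y_2)=0\qquad\text{almost surely.}
\]
We expand this product, each term of which is bounded by the integrable variable $\kappa^2L(z_1)L(z_2)$. By symmetry and Fubini's theorem,
\[
\E[X_1X_2]=2\,\E[X_1Y_2]-\E[Y_1Y_2]=2\,\E[D(u_{x_2})Y_2]-\E[D(u_0)^2].
\]
We have $|Y_2|\le\kappa L(z_2)$ and $\E[Y_2]=\E[D(u_0)]$. Hence \eqref{eq:Dconv} and dominated convergence give $\E[X_1X_2]\to(D^*)^2$.

\emph{Step 4: truncation.}
Let $X_i'=X_i\one_{\{L(z_i)\le n\}}$. Since $L$ is integrable, $\E|X_1-X_1'|\to0$ and $\E|X_1X_2-X_1'X_2'|\to0$. Moreover,
\[
\frac1n\E[(X_1')^2]\le\kappa^2\int_{\{L\le n\}}\frac{L^2}{n}\,d\zeta\to0
\]
by dominated convergence. By exchangeability,
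\[
\E\Big[\Big(\frac1n\sum_iX_i'-D^*\Big)^2\Big]=\frac1n\E[(X_1')^2]+\frac{n-1}n\E[X_1'X_2']-2D^*\E[X_1']+(D^*)^2\to0 .
\]
Therefore $\frac1n\sum_iX_i\to D^*$ in $L^1$. Together with Step 1, this proves the theorem.
\end{proof}

\section{Conclusion and discussion}

The obstruction found in \cite{hlpr21} can be removed without changing the loss. At almost every parameter, the gradient of the WGAN loss is given by \eqref{eq:main}, for any integrable data distribution and any optimal plan and potential. The entropic gradient of \cite{hlpr21} and the minibatch gradient are both consistent approximations of it.

The exceptional null set cannot be avoided, since the loss of Section~\ref{sec:ex1} is not differentiable at $0$. Our convergence statements hold at a fixed parameter and come without rates. They are compatible with the spurious empirical minima of \cite{le}, and they do not by themselves imply that a training algorithm converges. Finally, the entropic limit holds for all $\mathscr{C}^1$ norms and fails for the norm of Proposition~\ref{prop:counter}. For polyhedral norms we have proved the gradient formula only, and we leave the two limits open.

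\end{document}
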